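# Detecting Positive Transfer for Minimum-Norm Interpolators without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a pre-trained model until it interpolates the target data may help or hurt. Kim, Kim and Park left open whether cross-validation can tell which, and proposed extending their theory to kernel interpolation. We settle the detection problem for arbitrary kernels. Assuming only that the labels are noisy, we prove that leave-one-out cross-validation consistently estimates the truncated risk of a fine-tuned minimum-norm interpolator, uniformly over all kernels, covariate distributions, regression functions and pre-trained models. The interpolator need not be benign or even stable. With noise scale $\sigma$ and truncation level $M$, the worst-case failure probability is of order $M/(\sigma\sqrt n)$, and no method is uniformly consistent unless this ratio vanishes. In the original benign linear model with squared loss, we show that $K$-fold detection is inconsistent for every fixed $K$, whereas leave-one-out recovers the informative sources under a vanishing margin. Finally, a guarded leave-one-out criterion certifies risk with no assumption on the labels and selects among exponentially many sources.

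## 1 Introduction

The minimum-norm interpolator (MNI) can predict well despite fitting noisy labels exactly [2, 3]. Kim, Kim and Park [1] study how source data affect this behavior. Their *Transfer MNI* is the interpolator of the target data that lies closest to a pre-trained model. Whether it beats the target-only MNI depends on unknown quantities, so they screen sources by $K$-fold cross-validation (CV). They close with two open directions: the consistency of this screening, and transfer in a reproducing kernel Hilbert space (RKHS).

Guarantees for CV normally rest on stability, meaning that one observation has little effect on the fitted predictor. An interpolator has no penalty to enforce stability, so it has to be derived from assumptions on the design. But a user who needs validation rarely knows whether overfitting is benign, tempered or catastrophic [4] on the data at hand. This leads to our question:

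> *Can the target sample reveal whether a source helps an interpolator, when nothing is known about the design?*

**Related work.** Tian and Feng [5] prove consistency of source detection for penalized generalized linear models. The analysis of **leave-one-out (LOO)** validation through stability goes back to Rogers and Wagner [6] and Devroye and Wagner [7]; see also [8–10] and the recent high-dimensional treatment [11]. Amann, Leeb and Steinberger [12] obtain very general guarantees from stability and stochastically bounded prediction errors, and show that neither condition can be dropped for arbitrary algorithms. Bayle, Janson and Mackey [13] show that comparing two stable algorithms can itself be unstable.

At **zero regularization**, consistency of LOO or generalized CV is known under random-matrix assumptions on the features [14–16]. We know of no earlier guarantee for interpolators that places no condition on the kernel or the covariates.

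**Summary of contributions.**

- We prove that LOO is valid for every kernel interpolator trained on noisy labels (Theorem 1). The proof replaces stability by a weaker property, which involves only well-predicted observations, and shows that label noise enforces it.
- We show that the failure probability has the optimal order and find the exact threshold at which detection becomes impossible for every method (Theorem 2).
- We answer the question of [1] in its original form. Their detector is inconsistent (Theorem 3), and LOO repairs it (Theorem 4).
- We give an assumption-free risk certificate and a selection rule for exponentially many sources or ensembles (Theorem 5 and Corollary 2).

**Notation.** Write $[k]=\{1,\dots,k\}$, $[Q]_0=\{0\}\cup[Q]$, $a\wedge b=\min(a,b)$ and $\|v\|_B^2=v^\top Bv$. The symbol $\dagger$ denotes the pseudoinverse. The constants $c,C$ are universal, except that under Assumption 2 they may depend on the constants in that assumption.

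## 2 Preliminaries

**Task setup.** Let $z_i=(x_i,y_i)$, $i\ge0$, be i.i.d. on $\mathbb X\times\mathbb R$. The target sample is $z_1,\dots,z_n$ with $n\ge2$, and $\mathbb E_0$ integrates over the test point $z_0$ alone. Let $\mathcal K$ be any measurable positive semi-definite kernel. The pre-trained models $f_1,\dots,f_Q$ are arbitrary measurable functions built independently of the target sample. We condition on them, except in Section 3.3, and set $f_0=0$.

For a finite index set $A$, let $\mathbf K_A$ be the Gram matrix and $\mathbf k_A(x)=(\mathcal K(x_i,x))_{i\in A}$. The Transfer MNI trained on $A$ is
$$
\hat f^{(q)}_A(x)=f_q(x)+\mathbf k_A(x)^\top\mathbf K_A^\dagger\big(y_i-f_q(x_i)\big)_{i\in A}.
$$
For the linear kernel this is the estimator of [1], and $q=0$ gives the target-only MNI. Singular Gram matrices are allowed, so ordinary least squares is included.

**Risk and validation.** Rare, huge losses cannot be estimated without moment conditions, so we fix $M>0$ and use the truncated squared loss $\ell(r)=1\wedge(r^2/M^2)$. The risk of the deployed predictor and its LOO estimate are
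$$
\mathcal L_q=\mathbb E_0\,\ell\big(y_0-\hat f^{(q)}_{[n]}(x_0)\big),\qquad
\widehat{\mathcal L}_q=\frac1n\sum_{j=1}^n\ell\big(y_j-\hat f^{(q)}_{[n]\setminus j}(x_j)\big).
$$

**Assumption 1 (Noisy labels).** There are $\sigma>0$ and $\eta\in(0,1)$ such that, almost surely,
$$
\sup_t\ \mathbb P(t\le y_0\le t+\sigma\mid x_0)\le1-\eta .
$$

No model or moment condition is imposed. The noise may be discrete or heteroscedastic. For example, labels in $\{\pm1\}$ flipped with probability $\eta\le 1/2$ satisfy the assumption with $\sigma=1$.

## 3 Single-Source Transfer Task and Leave-One-Out Validation

We begin with a criterion for general learning algorithms. Let $h(A,z)\in[0,1]$ score how well $z$ is predicted from $(z_i)_{i\in A}$, symmetrically in the training points. Define
$$
U_k=\mathbb E_0h([k],z_0),\qquad \widehat U_k=\frac1k\sum_{j\le k}h([k]\setminus j,z_j),
$$
$$
h_k=h([k],z_{k+1}),\qquad D_k=|U_{k+1}-U_k|+|\widehat U_{k+1}-\widehat U_k|.
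$$

**Lemma 1.** *If $\kappa\ge1$ and $\mathbb E[h_kD_k]\le\kappa/\sqrt k$ for all $k\ge1$, then for every $u\in(0,1]$,*
$$
\mathbb P\big(|\widehat U_n-U_n|\ge u\big)\le\frac{88\,\kappa\log_2(2/u)}{u^2\sqrt n}.
$$

The weight $h_k$ separates this condition from stability. An observation with score zero may change the predictor arbitrarily.

### 3.1 Arbitrary Kernels and Covariates

**Theorem 1.** *Under Assumption 1, for every kernel, every $q\in[Q]_0$ and every $u\in(0,1]$,*
$$
\mathbb P\big(|\widehat{\mathcal L}_q-\mathcal L_q|\ge u\big)\le C\,\omega_n\frac{\log(2/u)}{u^2},
\qquad \omega_n:=\frac{1+M/\sigma}{\sqrt{\eta n}}.
$$

The mechanism is as follows. A well-predicted observation can move the prediction at $x$ only if its label has a substantial weight in that prediction. If many labels have substantial weights, their noise pushes the residual at $x$ beyond $M$, where the loss is constant.

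A union bound gives detection under arbitrary model and covariate shift.

**Corollary 1.** *Under Assumption 1, with probability at least $1-C(Q+1)\omega_nu^{-2}\log(2/u)$, the differences $\widehat{\mathcal L}_q-\widehat{\mathcal L}_0$ and $\mathcal L_q-\mathcal L_0$ have the same sign for every source with $|\mathcal L_q-\mathcal L_0|\ge2u$.*

**Remark 1 (Stability can fail).** Appendix B.7 gives models satisfying Assumption 1 in which one extra observation changes the truncated test loss by an amount that does not vanish as $n\to\infty$. Thus the hypothesis of Theorem 1 does not imply stability.

**Remark 2 (Ridge and untruncated loss).** The proof applies verbatim with $(\mathbf K_A+\lambda I)^{-1}$ in place of $\mathbf K_A^\dagger$, with constants independent of $\lambda>0$.

Suppose also that $\sigma,\eta$ are fixed and that the squared test residuals at sample sizes $n-1$ and $n$ are uniformly integrable. Then ordinary LOO is $L_1$-consistent for the untruncated squared risk. Indeed, truncation changes each quantity by $\mathbb E(r^2-M^2)_+$ in mean, where $r$ is the corresponding test residual. Let $n\to\infty$ and then $M\to\infty$.

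### 3.2 Limits of Detection

Both parts of the next theorem use the linear kernel, Gaussian covariates in dimension $p>n$, a well-specified model with $\mathcal N(0,\sigma^2)$ noise, and linear pre-trained models. Assumption 1 then holds with $\eta=1/2$.

**Theorem 2.**

*(A) If $Q\ge1$ and $\sigma\le M\le c\sigma\sqrt n$, there is such a model in which*
$$
\mathbb P\Big(\max_{q\in[Q]}(\mathcal L_q-\widehat{\mathcal L}_q)>\tfrac12\Big)\ge c\Big(1\wedge\frac{QM}{\sigma\sqrt n}\Big).
$$

*(B) For every $a>0$ there is $u>0$ such that the following holds whenever $M\ge a\sigma\sqrt n$. Take any rule that guesses the sign of $\mathcal L_1-\mathcal L_0$ from $f_1$ and the target sample. There is such a model, with identity covariance, in which with probability at least $1/3$ the guess is wrong and $|\mathcal L_1-\mathcal L_0|\ge u$.*

At constant accuracy, part (A) matches the upper bound in $n$, $M/\sigma$ and $Q$ simultaneously. Part (B) and Corollary 1 give a dichotomy for fixed $Q$ and $\eta\le1/2$: **uniformly consistent detection at every fixed margin is possible if and only if $M=o(\sigma\sqrt n)$, and LOO achieves it whenever it is possible.**

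### 3.3 Detection under Benign Covariates

Under benign overfitting the excess risks vanish, so detection needs finer resolution. We therefore return to the model and oracle set of [1], with $n_0=n$ and $Q$ fixed.

**Assumption 2.** For $q\in[Q]_0$, let $y^{(q)}=X^{(q)}\beta^{(q)}+\epsilon^{(q)}$ with $X^{(q)}=Z^{(q)}(\Sigma^{(q)})^{1/2}\in\mathbb R^{n_q\times p}$. All designs and noises are independent, and:

- $Z^{(q)}$ has i.i.d. centered, unit-variance, $\nu$-sub-Gaussian entries.
- $\epsilon^{(q)}$ has i.i.d. centered entries with variance $\sigma_q^2$ and fourth moment at most $C\sigma_q^4$.
- $0\prec\Sigma^{(0)}\preceq C\Sigma^{(q)}$.
- For some $k\le n_q/c_\star$, the decreasing eigenvalues of $\Sigma^{(q)}$ satisfy $\sum_{j>k}\lambda_j\ge c_\star n_q\lambda_{k+1}>0$, where $c_\star=c_\star(\nu)$ is sufficiently large.

This is the setting of [1], with large effective-rank constants and an added fourth moment.

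Let $f_q$ be the MNI of the $q$-th source. Let $\mathcal R_q$ be the squared excess risk of $\hat f_{[n]}^{(q)}$, averaged over all noises given the designs. The informative set is
$$
\mathcal I=\{q\in[Q]:\mathcal R_q<\mathcal R_0\}.
$$
Every $\mathcal R_q$ contains the same target variance term. Subtracting it leaves
$$
\mathcal A_q=\mathcal R_q-\sigma_0^2\big\|(\Sigma^{(0)})^{1/2}X^{(0)\dagger}\big\|_F^2 .
$$
Write $\mathrm{CV}^K_q$ for the untruncated $K$-fold squared loss, so that $\mathrm{CV}^n_q$ is LOO. The detector of [1] is $\{q:\mathrm{CV}^K_q-\mathrm{CV}^K_0\le D\}$, with a data-dependent threshold $D$.

**Theorem 3.** *For each fixed $K\ge2$ there is a sequence of benign Gaussian models satisfying Assumption 2, with $Q=2$, bounded parameters and no covariate shift, in which with probability tending to one*
$$
\mathcal R_2<\mathcal R_0<\mathcal R_1\qquad\text{but}\qquad \mathrm{CV}^K_1<\mathrm{CV}^K_2<\mathrm{CV}^K_0 .
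$$
*In particular, no choice of $D$ recovers $\mathcal I$. The ratios $\mathcal A_1/\mathcal A_0$ and $\mathcal A_2/\mathcal A_0$ converge in probability to constants different from one.*

Holding out a fold strengthens the implicit regularization of the MNI. This exaggerates the bias that a source removes, but leaves unchanged the variance that it adds.

**Theorem 4.** *Let Assumption 2 hold with $\min_qn_q\to\infty$, and put $\bar{\mathcal A}_q=\mathcal A_0+\mathcal A_q$. Then*
$$
(\mathrm{CV}^n_q-\mathrm{CV}^n_0)-(\mathcal R_q-\mathcal R_0)=O_P(\Delta_q),\qquad
\Delta_q:=\sqrt{\frac{\bar{\mathcal A}_q(\bar{\mathcal A}_q+\sigma_0^2+\sigma_q^2)}{n_0\wedge n_q}} .
$$
*Hence $\{q:\mathrm{CV}^n_q<\mathrm{CV}^n_0\}=\mathcal I$ with probability tending to one, provided $|\mathcal R_q-\mathcal R_0|/\Delta_q\to\infty$ in probability for each $q\in[Q]$.*

A source that changes $\mathcal A_0$ by a constant factor is therefore classified correctly as soon as $\bar{\mathcal A}_q\gg(\sigma_0^2+\sigma_q^2)/(n_0\wedge n_q)$. This covers the models of Theorem 3.

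## 4 Guarded Multi-Source Transfer Task

By Theorem 2(A), about $\sqrt n$ sources can fool LOO, because a large combination of noisy labels is occasionally small by chance. We guard against this by charging each prediction for the size of its weights. For $S\ge1$, define
$$
s_j^2=1+\big\|\mathbf K_{[n]\setminus j}^\dagger\mathbf k_{[n]\setminus j}(x_j)\big\|^2,
$$
$$
\widehat{\mathcal L}^S_q=\frac1n\sum_{j=1}^n1\wedge\bigg(\frac{(y_j-\hat f^{(q)}_{[n]\setminus j}(x_j))^2}{M^2}+\frac{s_j^2}{S^2}\bigg).
$$
When $\Omega=\mathbf K_{[n]}^{-1}$ exists, $s_j^2=(\Omega^2)_{jj}/\Omega_{jj}^2$, so the guard needs no refitting.

**Theorem 5.** *For every distribution, with or without label noise, every kernel and every $u\in(0,1]$,*
$$
\mathbb P\big(\mathcal L_q\ge\widehat{\mathcal L}^S_q+2u\big)\le\frac6{u^2}\exp\Big(-\frac{u^2\sqrt n}{84S}\Big).
$$

**Corollary 2.** *Suppose that $y_0$ given $x_0$ has density at most $1/(2\sigma)$, that $M\ge\sigma$, and that*
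$$
\zeta:=\frac{M\log((Q+1)n)}{\sigma\sqrt n}\le1 .
$$
*Let $\hat q$ minimize $\widehat{\mathcal L}_q^S$ over $[Q]_0$, with $S=(M/\sigma)\zeta^{-1/3}$. Then*
$$
\mathbb E\mathcal L_{\hat q}\le\min_{q\in[Q]_0}\mathbb E\mathcal L_q+C\zeta^{1/3}.
$$

Since $q=0$ is a candidate, negative transfer vanishes in expectation whenever $M/\sigma$ is bounded and $\log Q=o(\sqrt n)$.

Fine-tuning is affine in the pre-trained model, so an average of Transfer MNIs is itself a Transfer MNI. The corollary therefore also selects among all $(Q+1)^m$ averages of $m$ candidates, provided $m\log(Q+1)=o(\sqrt n)$.

## 5 Conclusion and Future Work

Label noise alone makes an interpolator's truncated risk estimable from its own training sample. As a result, positive transfer can be detected for every kernel and every distribution shift, up to a threshold that no method can cross. A fixed number of folds does not suffice, even under benign overfitting.

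**Finer accuracy.** Theorem 1 is optimal at constant accuracy. For fixed $M,\sigma,\eta$ it gives an error of $O_P(n^{-1/4}\sqrt{\log n})$, and we do not know whether $O_P(n^{-1/2})$ holds at this level of generality. We also do not claim that the exponent in Corollary 2 is optimal.

## A Preliminary Lemmas

### A.1 Matrix Properties

For $j\notin A$, let $b_{i,j|A}$ be entry $i$ of $\mathbf K_A^\dagger\mathbf k_A(x_j)$. Given labels $a_i$ in a real Hilbert space, define
$$
r_{j|A}=a_j-\sum_{i\in A}b_{i,j|A}\,a_i,\qquad \varphi(r)=(1-\|r\|^2)_+ .
$$
The function $\varphi$ is 2-Lipschitz, takes values in $[0,1]$, and vanishes outside the unit ball.

**Lemma 2 (One-point update).** *For distinct $i,j\notin A$,*
$$
r_{j|A\cup i}=r_{j|A}-b_{i,j|A\cup i}\,r_{i|A},\qquad 0\le b_{i,j|A\cup i}\,b_{j,i|A\cup j}\le1 .
$$

*Proof.* First replace each $\mathbf K_B^\dagger$ by $(\mathbf K_B+\lambda I)^{-1}$ with $\lambda>0$. The weights are then the regression coefficients of a nondegenerate Gaussian vector $(g_l)$ with covariance $\mathbf K+\lambda I$. Its regression residuals obey
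$$
g_{j|A\cup i}=g_{j|A}-\frac{\operatorname{Cov}(g_{j|A},g_{i|A})}{\operatorname{Var}(g_{i|A})}\,g_{i|A}.
$$
Comparing coefficients gives the first claim. The product in the second claim is a squared correlation. Since $\mathbf k_B(x_j)$ lies in the range of $\mathbf K_B$, all weights converge to their pseudoinverse versions as $\lambda\downarrow0$. ∎

For $i\in B$ and $j\notin B$, set
$$
\xi_{i,j|B}=(1\wedge|b_{i,j|B}|)\,\mathbf 1\{\|r_{j|B}\|\le1+|b_{i,j|B}|\},\qquad
\bar\xi_{j|B}=\frac1{|B|}\sum_{i\in B}\xi_{i,j|B}.
$$

**Lemma 3 (Influence of a well-predicted point).** *For distinct $i,j\notin A$, let $\delta=|\varphi(r_{j|A\cup i})-\varphi(r_{j|A})|$. Then*
$$
\varphi(r_{i|A})\,\delta\le2\,\xi_{i,j|A\cup i},\qquad
\varphi(r_{i|A\cup j})\,\delta\le6\,(\xi_{i,j|A\cup i}+\xi_{j,i|A\cup j}).
$$

*Proof.* Write $r=r_{j|A}$, $r'=r_{j|A\cup i}$, $b=b_{i,j|A\cup i}$ and $b'=b_{j,i|A\cup j}$. We may assume $\delta>0$, so $\|r\|\le1$ or $\|r'\|\le1$.

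For the first claim, assume $\|r_{i|A}\|\le1$. Lemma 2 gives $\|r'-r\|\le|b|$. Hence $\|r'\|\le1+|b|$ and $\delta\le2(1\wedge|b|)$.

For the second, assume $\|r_{i|A\cup j}\|\le1$ and put $\rho=bb'\in[0,1]$. Two applications of Lemma 2 give
$$
r'=(1-\rho)r-b\,r_{i|A\cup j}.
$$
Again $\|r'\|\le1+|b|$, so both indicators equal one. Moreover,
$$
|\varphi(r')-\varphi((1-\rho)r)|\le2(1\wedge|b|),\qquad |\varphi((1-\rho)r)-\varphi(r)|\le4\rho .
$$
The last bound is trivial if $\rho\ge1/2$, and otherwise its left side vanishes unless $\|r\|\le2$. Finally, $\rho\le(1\wedge|b|)+(1\wedge|b'|)$. ∎

Take $h(A,z_j)=\varphi(r_{j|A})$, which is a symmetric score for both choices of labels used below. Let $\mathcal G_k$ be the $\sigma$-field of symmetric functions of $z_1,\dots,z_k$.

**Lemma 4.** *For $k\ge1$,*
$$
\mathbb E[h_kD_k\mid\mathcal G_{k+1}]\le2\,\mathbb E_0\bar\xi_{0|[k+1]}+\frac{12}{k+1}\sum_{j\le k+1}\bar\xi_{j|[k+1]\setminus j}+\frac1{k+1}.
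$$

*Proof.* The first bound of Lemma 3 gives $h_k|U_{k+1}-U_k|\le2\,\mathbb E_0\xi_{k+1,0|[k+1]}$. Next,
$$
\widehat U_{k+1}-\widehat U_k=\frac1{k+1}\sum_{j\le k}\big[\varphi(r_{j|[k+1]\setminus j})-\varphi(r_{j|[k]\setminus j})\big]+\frac{h_k-\widehat U_k}{k+1}.
$$
Multiply by $h_k$ and apply the second bound with $i=k+1$ and $A=[k]\setminus j$. Averaging over permutations of $z_1,\dots,z_{k+1}$ completes the proof. ∎

### A.2 Anti-Concentration Inequalities

Let $\mathcal Q(Y;l)=\sup_t\mathbb P(t\le Y\le t+l)$. We use two known results for independent real variables $Y_i$.

- **Kolmogorov–Rogozin inequality [17].** For $l>0$, $\mathcal Q(\sum_iY_i;l)\le C_0\big(\sum_i(1-\mathcal Q(Y_i;l))\big)^{-1/2}$.
- **Bounded densities [18].** If each $Y_i$ has density at most $B$ and $\sum_i c_i^2=1$, then $\sum_ic_iY_i$ has density at most $\sqrt2B$.

**Lemma 5.** *Under Assumption 1, with labels $a_i=(y_i-f_q(x_i))/M$,*
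$$
\mathbb E\,\bar\xi_{j|B}\le\frac{2C_0(1+4M/\sigma)}{\sqrt{\eta|B|}} .
$$

*Proof.* Condition on the covariates, so that the weights are fixed and the labels are independent. Order the weights by decreasing absolute value, and suppose the $t$-th has absolute value $b>0$.

Each of the first $t$ weighted labels has concentration function at most $1-\eta$ at length $l=\sigma b/M$. Thus $\mathcal Q(r_{j|B};l)\le C_0/\sqrt{\eta t}$. Cover $[-1-b,1+b]$ by intervals of length $l$. The conditional mean of the corresponding $\xi$ is then at most
$$
(1\wedge b)\Big(1+\frac{2M(1+b)}{\sigma b}\Big)\frac{C_0}{\sqrt{\eta t}}\le\frac{C_0(1+4M/\sigma)}{\sqrt{\eta t}},
$$
because $(1\wedge b)(1+b)\le2b$. Zero weights contribute nothing. Sum over $t\le|B|$ and divide by $|B|$. ∎

## B Proofs

### B.1 Proof of Lemma 1 and Theorem 1

If each $F_k$ is bounded and $\mathcal G_k$-measurable, exchangeability gives
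$$
\mathbb E[\widehat U_{k+1}F_{k+1}]-\mathbb E[U_kF_k]=\mathbb E[h_k(F_{k+1}-F_k)].\tag{1}
$$
Testing an exchangeability identity against functions of the error is an idea from Stein's method [19]. Here the identity links different sample sizes, and we solve the resulting recursions.

For $v\in[u,1]$, put $\theta=u/(4v)$ and define on $[0,1]^2$
$$
F(a,b)=\min\Big\{1,\ \tfrac2u\big(a-b-\tfrac u2\big)_+,\ \tfrac2u(2v-a)_+\Big\}.
$$
This function is $(2/u)$-Lipschitz for the $\ell_1$-norm. It equals one when $a-b\ge u$ and $a\le v$. Wherever it is positive, $a<2v$ and $b\le a-u/2\le(1-\theta)a$.

**Upper deviation.** Let $F_k=F(\widehat U_k,U_k)$ and $A_k=\mathbb E[\widehat U_kF_k]\le2v$. By (1),
$$
A_{k+1}\le(1-\theta)A_k+\frac{2\kappa}{u\sqrt k}.
$$
Iterate from $k=\lceil n/2\rceil$, which takes at least $n/3$ steps. Using $(1-\theta)^m\le1/(\theta m)$,
$$
A_n\le\frac{24v}{un}+\frac{8\sqrt2\,\kappa v}{u^2\sqrt n}\le\frac{36\kappa v}{u^2\sqrt n}.
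$$
Hence $\mathbb P(\widehat U_n-U_n\ge u,\ v/2<\widehat U_n\le v)\le72\kappa/(u^2\sqrt n)$.

**Lower deviation.** Let $F_k=F(U_k,\widehat U_k)$ and $B_k=\mathbb E[U_kF_k]\le1$. Now (1) gives
$$
B_k\le(1-\theta)B_{k+1}+\frac{2\kappa}{u\sqrt k}.
$$
Iterating over all $k\ge n$ yields $B_n\le8\kappa v/(u^2\sqrt n)$. Hence $\mathbb P(U_n-\widehat U_n\ge u,\ v/2<U_n\le v)\le16\kappa/(u^2\sqrt n)$.

On either deviation event the larger of $U_n,\widehat U_n$ lies in $[u,1]$. Summing over the at most $\log_2(2/u)$ values $v=2^{-j}\in[u,1]$ proves Lemma 1.

With the labels of Lemma 5, $U_n=1-\mathcal L_q$ and $\widehat U_n=1-\widehat{\mathcal L}_q$. Lemmas 4 and 5 verify the hypothesis of Lemma 1 with $\kappa=C(1+M/\sigma)/\sqrt\eta$. This proves Theorem 1. ∎

### B.2 Proof of Theorem 2

We use a standard Wishart identity. If $G$ is an $(m+1)\times m$ standard Gaussian matrix and $\gamma\sim\mathcal N(0,I_m)$ is independent of it, then $\gamma^\top(G^\top G)^{-1}\gamma$ is distributed as a ratio $\chi^2_m/\chi^2_2$ of independent variables.

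**Part (A).** Scale so that $\sigma=1$. With independent standard normal $g_j$, take
$$
x=(g_1,\dots,g_{n-1},\tau g_n,\tau'g_{n+1},\dots,\tau'g_{n+Q}),\qquad y=g_0,\qquad f_q(x)=g_{n+q}.
$$
Let $\tau'\to0$ and then $\tau\to0$. The interpolation weights converge almost surely, and therefore so do $\mathcal L_q$ and $\widehat{\mathcal L}_q$. In the limit, the full fit uses the first $n$ coordinates and each LOO fit uses the first $n-1$. It suffices to obtain a gap of $0.8$ in this limit.

Let $G\in\mathbb R^{n\times(n-1)}$ and $a\in\mathbb R^n$ hold the first $n-1$ and the $n$-th standardized coordinates. Let $v$ be a unit vector with $G^\top v=0$. Put $d_q=(y_i-f_q(x_i))_{i\le n}$ and $\pi_q=v^\top d_q$.

The $j$-th LOO residual is $\pi_q/v_j$. The full fit solves $G\theta_q+t_qa=d_q$, so
$$
t_q=\pi_q/(v^\top a),\qquad \theta_q=G^\dagger(d_q-t_qa).
$$
Its test residual is centered Gaussian with variance at least $\|\theta_q\|^2$.

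The vector $\pi=(\pi_1,\dots,\pi_Q,v^\top a)$ is independent of $G$. Each $\pi_q$ is a common standard normal minus an independent one. Conditioning on the common variable shows that, for fixed $c_1\in(0,1)$, the event
$$
\mathcal E=\Big\{\min_q|\pi_q|\le c_1M/\sqrt n\Big\}
$$
has probability at least $c\,c_1(1\wedge QM/\sqrt n)$.

Condition on $\pi\in\mathcal E$ and let $q$ attain the minimum. Since $\sqrt n\,|v_1|$ has a uniformly bounded density,
$$
\mathbb E[\widehat{\mathcal L}_q\mid\pi]\le\mathbb E\big[1\wedge c_1^2/(nv_1^2)\big]\le Cc_1 .
$$
Given $\pi$ and $G$, we have $\theta_q\sim\mathcal N(0,(2+t_q^2)(G^\top G)^{-1})$. So, given $\pi$, the variable $\|\theta_q\|^2$ stochastically dominates $\chi^2_{n-1}/\chi^2_2$. If $c_1$ and $M/\sqrt n$ are small enough, then $\widehat{\mathcal L}_q\le0.1$ and $\mathcal L_q\ge0.9$ with conditional probability at least $1/2$.

**Part (B).** Take $p=n+1$ and identity covariance. Draw $\beta,\beta'$ independently from $\mathcal N(0,M^2I_p)$. Let $\beta$ be the target coefficient and $f_1(x)=x^\top(\beta-\beta')$.

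Let $v$ be a unit vector with $Xv=0$, and put $V=\sigma^2+\|X^\dagger\epsilon\|^2$. The test residuals for $q=0,1$ are centered Gaussian with variances
$$
V+(v^\top\beta)^2\qquad\text{and}\qquad V+(v^\top\beta')^2 .
$$
Reflect $\beta+\beta'$ across $v^\perp$ while fixing $\beta-\beta'$. This preserves the joint law and the observations, but swaps the two variances. So any rule errs with probability at least $1/2$ conditionally on $|\mathcal L_1-\mathcal L_0|\ge u$.

The variable $V/M^2$ is stochastically dominated by $(1+\chi^2_n/\chi^2_2)/(a^2n)$, which is tight uniformly in $n$. The variables $v^\top\beta/M$ and $v^\top\beta'/M$ are independent standard normals. Also, $t\mapsto\mathbb E[1\wedge tg_0^2]$ is continuous and strictly increasing. Hence $\mathbb P(|\mathcal L_1-\mathcal L_0|\ge u)\ge2/3$ for some $u=u(a)>0$. The claimed event thus has prior average probability at least $1/3$, and some fixed $(\beta,\beta')$ attains this. ∎

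### B.3 Proof of Theorem 4

Drop the superscript $(0)$. Put $H=X^\dagger X$, $\Pi=(I-H)\Sigma(I-H)$ and $w=X^{(q)\dagger}y^{(q)}$. The error of the Transfer MNI is $X^\dagger\epsilon-(I-H)(\beta-w)$. Thus $\mathcal A_0=\|\beta\|_\Pi^2$, and $\mathcal A_q$ is the mean of $\tilde{\mathcal A}_q:=\|\beta-w\|_\Pi^2$ over the source noise.

**Step 1: the weights are small.** We use the head–tail split of [2, 3]. Let $\Sigma_t$ be the part of $\Sigma$ beyond its top $k$ eigenvalues, and let $T=\operatorname{Tr}\Sigma_t$. Then $\|\Sigma_t\|\le T/(c_\star n)$ and $\|\Sigma_t\|_F^2\le T^2/(c_\star n)$.

Apply the Hanson–Wright inequality with a net of the unit sphere, and the singular value bound for sub-Gaussian matrices [20, Theorems 6.2.1 and 4.6.1]. With probability at least $1-Ce^{-cn}$,
$$
\tfrac T2I\preceq Z\Sigma_tZ^\top\preceq2TI,\qquad \|Xv\|^2\ge\tfrac n4\|v\|_\Sigma^2\ \text{ for all $v$ in the top eigenspace.}
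$$
For a unit vector $e$, split $X^\dagger e=v_h+v_t$ accordingly. Since $\|X^\dagger e\|^2\le2/T$, we have $\|v_t\|_\Sigma^2\le2/n$ and $\|Xv_t\|\le2$. Then $\|Xv_h\|\le3$, so $\|v_h\|_\Sigma^2\le36/n$. Therefore
$$
\|\Sigma^{1/2}X^\dagger\|^2\le C/n.\tag{2}
$$
The same holds with one row deleted, and for each source with its own covariance and sample size.

**Step 2: LOO preserves inner products.** For a linear form $a$ in $(x,\epsilon)$, let $r_Aa$ be $a$ minus its MNI fit on $A$. This is again a linear form, and all such forms satisfy $\|\cdot\|_{L_4}\le C\|\cdot\|_{L_2}$. In this step, norms and inner products are those of $L_2$ of the test point. We write $r=r_{[n]}$ and abbreviate $[n]\setminus i$ by $-i$. We claim that, uniformly in the fixed forms $a,b$,
$$
\frac1n\sum_i(r_{-i}a)(z_i)\,(r_{-i}b)(z_i)=\langle ra,rb\rangle+O_P(n^{-1/2})\,\|ra\|\|rb\|.\tag{3}
$$

Let $\phi_A=r_Aa/\|r_Aa\|$ and $\psi_A=r_Ab/\|r_Ab\|$, with $0/0=0$. For $|A|\in\{n-1,n\}$ and $i\in A$, Lemma 2 gives, on the event (2),
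$$
\|r_Aa-r_{A\setminus i}a\|\le Cn^{-1/2}\,|\phi_{A\setminus i}(z_i)|\,\|r_{A\setminus i}a\|.\tag{4}
$$
Hence $\mathbb E\|\phi_A-\phi_{A\setminus i}\|^2\le C/n$, and likewise for $\psi$. By the norm equivalence, $J_A=\phi_A\psi_A$ satisfies $\|J_A\|\le C$ and $\mathbb E\|J_A-J_{A\setminus i}\|^2\le C/n$.

Let $\bar J_A=J_A-\mathbb E_0J_A(z_0)$. We use the covariance identity behind loss stability [9, 10]. For $i\ne j$,
$$
\mathbb E[\bar J_{-i}(z_i)\bar J_{-j}(z_j)]=\mathbb E\big[(\bar J_{-i}-\bar J_{-ij})(z_i)\,(\bar J_{-j}-\bar J_{-ij})(z_j)\big]\le C/n,
$$
because each added term vanishes on integrating $z_i$ or $z_j$. It follows that
$$
\frac1n\sum_iJ_{-i}(z_i)=\mathbb E_0J_{[n]}(z_0)+O_P(n^{-1/2}).
$$

It remains to compare normalizations. Put $m_i=|\phi_{-i}(z_i)|+|\psi_{-i}(z_i)|$. Its fourth moment is bounded, so $\max_im_i=O_P(n^{1/4})$. By (4), with probability tending to one,
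$$
\|r_{-i}a\|\|r_{-i}b\|=\big(1+O(m_i/\sqrt n)\big)\|ra\|\|rb\|\quad\text{for all }i.
$$
The resulting error, divided by $\|ra\|\|rb\|$, is at most $Cn^{-3/2}\sum_im_i^3=O_P(n^{-1/2})$. This proves (3).

**Step 3: target noise.** Condition on the source and apply (3) with $a=-x^\top w$ and $b=2y-x^\top w$. Its left side is $\mathrm{CV}^n_q-\mathrm{CV}^n_0$. Markov's inequality and (2) give
$$
\|ra\|^2=\|w\|_\Pi^2=O_P(\bar{\mathcal A}_q),\qquad \|rb\|^2=O_P(\bar{\mathcal A}_q+\sigma_0^2).
$$
Furthermore,
$$
\langle ra,rb\rangle=\tilde{\mathcal A}_q-\mathcal A_0+2\epsilon^\top X^{\dagger\top}\Sigma(I-H)w .
$$
Given $X$ and $w$, the last term is centered. On the event (2) its variance is at most $C\sigma_0^2\|w\|_\Pi^2/n$.

**Step 4: source noise.** Write $\tilde{\mathcal A}_q=\|m-B\epsilon^{(q)}\|^2$, where $m$ depends only on the designs and
$$
B=B_0-(\Sigma^{1/2}X^\dagger)ZB_0,\qquad B_0=\Sigma^{1/2}X^{(q)\dagger}.
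$$
Step 1 and $\Sigma\preceq C\Sigma^{(q)}$ give $\|B_0\|^2=O_P(1/n_q)$. The matrix $B_0$ has rank at most $n_q$ and is independent of $Z$, so $\|ZB_0\|=O_P(\sqrt n+\sqrt{n_q})\|B_0\|$. Thus $\|B\|^2=O_P(1/(n\wedge n_q))$.

By the fourth-moment condition, the conditional variance of $\tilde{\mathcal A}_q$ is at most
$$
C\big(\sigma_q^2\|B^\top m\|^2+\sigma_q^4\|B^\top B\|_F^2\big)\le C\sigma_q^2\|B\|^2\mathcal A_q .
$$
Therefore
$$
\tilde{\mathcal A}_q-\mathcal A_q=O_P\Big(\sigma_q\sqrt{\mathcal A_q/(n\wedge n_q)}\Big).\tag{5}
$$
Since $\mathcal R_q-\mathcal R_0=\mathcal A_q-\mathcal A_0$, Step 3 and (5) prove the theorem. ∎

### B.4 Proof of Theorem 3

Let $n_0=n_1=n_2=n$ be a multiple of $K$. Set
$$
\alpha=1-1/K,\qquad T=n^{3/4},\qquad d=\lceil n^{3/2}\rceil,\qquad \mu=T/d .
$$
All three designs are Gaussian with covariance $\operatorname{diag}(1,\mu I_d)$. This covariance is benign in the sense of [1, 2]: it has one spike, trace $o(n)$, and a flat tail of dimension $d\gg n$. Take
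$$
\beta^{(0)}=\beta^{(1)}=e_1,\qquad\beta^{(2)}=(1-\sqrt\alpha)e_1,\qquad(\sigma_0^2,\sigma_1^2,\sigma_2^2)=\Big(1,\frac1\alpha,\frac{1-\alpha}2\Big).
$$

**One fit.** Consider a design $[g,\sqrt\mu Z]$ with $m\asymp n$ rows and labels $tg+e$. Suppose that $g$ is independent of $(Z,t,e)$, that $t=O_P(1)$, and that $\|e\|^2/m\to s^2$ in probability.

Put $A=\mu ZZ^\top$, so that $A=T(I+o_P(1))$ in operator norm. The MNI $(\hat t,\hat v)$ satisfies
$$
t-\hat t=\frac{t-g^\top A^{-1}e}{1+g^\top A^{-1}g},\qquad \|\hat v\|^2=\|e+(t-\hat t)g\|_{A^{-1}}^2 .
$$
Since $g^\top A^{-1}e=O_P(\sqrt n/T)=o_P(1)$,
$$
t-\hat t=\frac Tm\big(t+o_P(1)\big),\qquad\mu\|\hat v\|^2=\frac md\big(s^2+o_P(1)\big).\tag{6}
$$

**Pre-training.** By (6), the $q$-th pre-trained vector is $(t_q+o_P(1),v_q)$, with $\sqrt n\,\mu\|v_q\|^2\to\upsilon_q$ in probability. For $q=0,1,2$ respectively,
$$
\big((1-t_q)^2,\upsilon_q\big)=(1,0),\qquad(0,1/\alpha),\qquad\big(\alpha,(1-\alpha)/2\big).
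$$

**Fine-tuning.** Use $m=\varrho n$ target samples, with the noise multiplied by $s\in\{0,1\}$. Apply (6) with $t=1-t_q+o_P(1)$ and $e=s\epsilon-\sqrt\mu Zv_q$.

The vector $\hat v$ lies in the row space of $Z$, which is uniformly random, independent of $v_q$, and of dimension $o(d)$. Hence $v_q^\top\hat v=o_P(1)\|v_q\|\|\hat v\|$. The realized excess risk is therefore
$$
(t-\hat t)^2+\mu\|v_q+\hat v\|^2=n^{-1/2}\Big(\frac{(1-t_q)^2}{\varrho^2}+\upsilon_q+\varrho s^2+o_P(1)\Big).\tag{7}
$$

For $\varrho=1$ and $s=0$, this is $\tilde{\mathcal A}_q$. By (5),
$$
\sqrt n\,(\mathcal A_0,\mathcal A_1,\mathcal A_2)\to\Big(1,\ \frac1\alpha,\ \frac{1+\alpha}2\Big)
$$
in probability. This gives the true ordering and the limits of the ratios.

For $\varrho=\alpha$ and $s=1$, formula (7) gives the risk of each fold's fit. A difference of two held-out losses has conditional variance $O_P(n^{-3/2})$, because the predictors differ by $O_P(n^{-1/4})$ in $L_2$. Thus
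$$
\sqrt n\,(\mathrm{CV}^K_2-\mathrm{CV}^K_1)\to\frac{1-\alpha}2,\qquad
\sqrt n\,(\mathrm{CV}^K_0-\mathrm{CV}^K_2)\to(1-\alpha)\Big(\frac1{\alpha^2}-\frac12\Big).
$$
Both limits are positive. ∎

### B.5 Proof of Theorem 5

Use the labels $a_i=((y_i-f_q(x_i))/M,\ e_i/S)\in\mathbb R\oplus\ell_2$, where the $e_i$ are orthonormal. Then $\widehat U_n=1-\widehat{\mathcal L}^S_q$ and $U_n\le1-\mathcal L_q$. It suffices to bound the upper tail of $W_k=\widehat U_k-U_k$ at $k=n$.

Put $s^2=1+\sum_{i\in B}b_{i,j|B}^2$. Since $\|r_{j|B}\|\ge s/S$, we have $\xi_{i,j|B}\le2S|b_{i,j|B}|/s$. By Cauchy–Schwarz, $\bar\xi_{j|B}\le2S/\sqrt{|B|}$ deterministically. For $k\ge n/2$, Lemma 4 now gives
$$
\mathbb E[h_kD_k\mid\mathcal G_{k+1}]\le29S/\sqrt k\le42S/\sqrt n .
$$

Let $t=u\sqrt n/(84S)$ and $F_k=e^{tW_k}$. Since $F_{k+1}-F_k\le tD_kF_{k+1}$, identity (1) yields
$$
A_{k+1}\le\mathbb E[U_kF_k],\qquad\text{where } A_k:=\mathbb E[(\widehat U_k-u/2)F_k].
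$$
Pointwise,
$$
U_kF_k\le(1-u/2)(\widehat U_k-u/2)F_k+2e^{tu}.
$$
When $W_k>u$, this follows from $U_k<\widehat U_k-u$. Otherwise it follows from $F_k\le e^{tu}$. Hence $A_{k+1}\le(1-u/2)A_k+2e^{tu}$.

Iterating from $A_{\lceil n/2\rceil}\le e^t$ and using $t\le un/6$,
$$
A_n\le e^{t-un/6}+4e^{tu}/u\le5e^{tu}/u .
$$
The integrand of $A_n$ is at least $ue^{2tu}$ on $\{W_n\ge2u\}$ and at least $-e^{tu}$ everywhere. Therefore $\mathbb P(W_n\ge2u)\le6u^{-2}e^{-tu}$. ∎

### B.6 Proof of Corollary 2

Apply Theorem 5 and a union bound with
$$
u^2=\frac{168\,S\log((Q+1)n)}{\sqrt n}=168\,\zeta^{2/3}.
$$
We may assume $u\le1$, since the corollary is otherwise trivial. As $u^2\ge1/n$, the failure probability is at most $6/n$. Thus $\mathbb E\max_q(\mathcal L_q-\widehat{\mathcal L}^S_q)\le C\zeta^{1/3}$, and for every fixed $q$,
$$
\mathbb E\mathcal L_{\hat q}\le\mathbb E\widehat{\mathcal L}^S_q+C\zeta^{1/3}.
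$$

The guard changes the $j$-th loss only if the LOO residual is at most $M$ in absolute value, and then by at most $1\wedge(s_j^2/S^2)\le s_j/S$. By [18], this event has probability at most $\sqrt2M/(\sigma s_j)$ given the covariates. Hence
$$
\mathbb E\widehat{\mathcal L}_q^S\le\mathbb E\widehat{\mathcal L}_q+\sqrt2\,\zeta^{1/3}.
$$

Finally, Assumption 1 holds with $\eta=1/2$. Integrating Theorem 1 over its accuracy parameter gives $\mathbb E|\widehat{\mathcal L}_q-\mathcal L_q|\le C\omega_n^{1/3}\le C\zeta^{1/3}$. ∎

### B.7 Proof of Remark 1

Let the labels be standard normal and independent of the inputs. Each input is of one of two equally likely types:

- Type A has features $(\tau^jg_j)_{j\le n+1}\oplus0$, with independent standard normal $g_j$.
- Type B has features $(\tau,0,\dots,0)\oplus Re_\omega$, where $\omega$ is uniform on $[0,1]$ and the $e_\omega$ are orthonormal.

Let $R\to\infty$ and then $\tau\to0$. Type B training points receive zero weight in the limit. With $m$ type A training points, the fit uses their first $m$ standardized coordinates, and its first coefficient is the prediction at a fresh type B point.

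Form the $m\times(m+2)$ matrix of their first $m+1$ standardized coordinates and their labels. Its null space is a uniformly random plane. We may write it as $\{(u_j^\top t)_j:t\in\mathbb R^2\}$, with independent standard Gaussian $u_j\in\mathbb R^2$. The prediction is
$$
-\,u_1^\top t\,/\,u_{m+2}^\top t,\qquad\text{where } t\perp u_{m+1}.
$$
After one more type A observation, with standardized row $(g'_j)_{j\le m+2}$ including its label, the same formula holds with $t\perp\sum_jg'_ju_j$.

As $m\to\infty$, these two directions become independent and uniform, and independent of $(u_1,u_{m+2})$. The two predictions thus converge jointly in law to variables that are conditionally independent with positive densities. So the change in truncated loss does not tend to zero in probability. Choosing $\tau$ small and $R$ large for each $n$ gives the required models. ∎
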